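# FEDERATED LEARNING WITH LONG-TAILED FEATURES: MINIMAX RATES AND AN ADAPTIVE OPTIMIZER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study cross-device federated learning over a box, for smooth convex losses with bounded gradients, when feature $j$ occurs in at most a fraction $p_j$ of the examples. Each of $T$ rounds uses $m$ new clients with $K$ examples each. Clients share all but a fraction $\gamma$ of their data distribution. With the smoothness, gradient bound and radius normalized to one, and for $T\gtrsim\log\log K$, we give an optimizer that does not know $p$ and has error of order

$$\frac1{T^2}\sum_j\min\Big\{p_j,\ \gamma+\frac1K\Big\}+\sum_j\min\Big\{p_j,\ \sqrt{\frac{p_j/K+\gamma\min\{p_j,\gamma\}}{mT}}\Big\}.$$

The second sum is optimal for every $p$. The first is optimal up to $\log^2(mT)$, among randomized algorithms that query gradients in the box, once the $\tilde O(T^3)$ most frequent features are omitted from it. For identically distributed clients and $p_j=j^{-\alpha}$ with $1<\alpha<2$, the optimal statistical error is reached in $O(m^{(\alpha-1)/(\alpha+1)}+\log\log K)$ rounds. For large $K$ and large dimension, the exponent of $m$ cannot be lowered.

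## FIELD

**[0001]** This paper concerns the communication and sample complexity of federated optimization with sparse features.

## BACKGROUND

**[0002]** Reddi et al. (2021) combined local training on clients with a per-coordinate optimizer on the server. Their largest gain over FedAvg (McMahan et al., 2017) came on bag-of-words logistic regression, which they attributed to rare words. Their theorems do not capture this effect. It remained unclear what error is attainable on long-tailed data, and whether adaptivity, local steps and parallel clients contribute to it together.

**[0003]** Without communication constraints, AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) attains the minimax error $\sum_j\min\{p_j,\sqrt{p_j/n}\}$ from $n$ sparse examples (Duchi et al., 2013). Levy and Duchi (2019) showed that Euclidean gradient methods can be suboptimal on boxes. Kunstner and Bach (2025) compared gradient descent and sign descent on a Zipfian bigram model. Ding et al. (2022) rescaled federated updates by feature frequencies. These works do not determine the optimal number of rounds.

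**[0004]** With only a variance bound on the stochastic gradients, the better of accelerated minibatch SGD and accelerated single-machine SGD is optimal up to logarithms (Woodworth et al., 2021). More is possible when examples can be evaluated repeatedly, through minibatch proximal steps or local variance reduction (Wang et al., 2017; Karimireddy et al., 2020; see also Dahan et al., 2026). Khaled et al. (2025) analyze accelerated server optimizers. These guarantees are Euclidean. On a box of radius $R$ in dimension $d$, they involve a squared distance as large as $dR^2$, however rare most features are.

## SUMMARY

**[0005]** Theorem 1 proves the upper bound in the abstract. The algorithm needs the smoothness, the radius and $\gamma$, but not the frequencies or the gradient bound. Its clients are stateless, and its server sees only averages.

**[0006]** Theorem 2 proves the lower bounds, allowing arbitrary messages and arbitrary client and server optimizers. The number of local gradient queries enters only through a logarithm in the number of omitted features. To our knowledge, these are the first matching bounds for federated optimization in terms of feature frequencies.

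**[0007]** Corollary 2 treats Zipf's law. It gives a regime in which three restricted classes are all polynomially suboptimal: methods without local steps, methods with one client per round, and unprojected one-pass methods with predetermined scalar learning rates. The last class contains one-epoch FedAvg with any server momentum and any schedule.

## DETAILED DESCRIPTION

### Overview

**[0008]** A client can optimize a feature that it sees often. It learns little about a feature that it rarely sees, so that feature must be optimized from the pooled updates. Our algorithm therefore takes local steps on the words in a typical client's vocabulary and AdaGrad steps on the server for the rest. The loss couples the two groups arbitrarily, but Lemma 1 reduces the error to one scalar problem per coordinate.

**[0009]** When $\gamma=0$, each word in the client's vocabulary costs $1/(KT^2)$ and each remaining word costs $p_j/T^2$. Moreover,

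$$\sum_j\min\{p_j,1/K\}\asymp\frac1K\sum_j\big(1-(1-p_j)^K\big).$$

If the $p_j$ are the exact frequencies, the right side is a client's expected number of distinct words per example. This type–token ratio, the subject of Heaps' law, sets the cost of communication.

**[0010]** Several tools are borrowed.

- The local correction is that of SVRG (Johnson and Zhang, 2013), used without client state as in Mime (Karimireddy et al., 2020).
- Charging its variance to a Bregman divergence follows Katyusha (Allen-Zhu, 2017). The inner proximal loop resembles gradient sliding (Lan, 2016), and the weights follow Song et al. (2020).
- The server uses optimistic AdaGrad (Rakhlin and Sridharan, 2013; Joulani et al., 2020; Orabona and Pál, 2018).
- The lower bound uses a hidden chain split among clients (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016).

### Federated Learning with Sparse Features

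**[0011]** A client $c$ is drawn from a population and has a distribution $\mathcal D_c$ over examples $z$. We minimize

$$f(x)=\mathbb E_cF_c(x),\qquad F_c(x)=\mathbb E_{z\sim\mathcal D_c}f(x,z),$$

over $X=[-R,R]^d$. Let $x^*$ be a minimizer. The error of an output $\hat x$ is $\mathbb Ef(\hat x)-f(x^*)$.

**Assumption 1 (Losses).** Each $f(\cdot,z)$ is convex with $L$-Lipschitz gradient on $\mathbb R^d$. Also $|\partial_jf(x,z)|\le G$ for $x\in X$ and all $j$.

**Assumption 2 (Sparsity).** The loss $f(\cdot,z)$ depends only on the coordinates in an observed set $S_z$. Over the draw of both $c$ and $z$, $\Pr(j\in S_z)\le p_j\le1$.

**Assumption 3 (Heterogeneity).** $\mathcal D_c=(1-\gamma)\mathcal D_0+\gamma\mathcal D'_c$, where $\mathcal D_0$ is common and $\mathcal D'_c$ is arbitrary.

The case $\gamma=1$ allows any heterogeneity. Logistic regression with at most $\omega$ binary features per example has $G=1$ and $L=\omega/4$.

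**[0012]** In each round, $m$ new independent clients each hold $K$ independent examples. The server may send them any messages. Each client then queries up to $Q$ adaptively chosen points of $X$. At each point it receives the values and gradients of all its example losses. It replies with any message. After $T$ rounds the server outputs a point of $X$. Algorithms may be randomized.

**[0013]** Let $k=\min\{K,\lceil1/\gamma\rceil\}$, with $k=K$ if $\gamma=0$. Then $\gamma\le2/k$ and $1/k\le\gamma+1/K\le3/k$. Define

$$s_j^2=\frac{p_j}K+\gamma\min\{p_j,\gamma\},\qquad \Psi=\sum_j\min\Big\{p_j,\frac1k\Big\},\qquad \Psi_{\rm var}=\sum_j\min\Big\{p_j,\frac{s_j}{\sqrt{mT}}\Big\}.$$

### Adaptive Federated Optimization with Local Steps

**[0014]** Let $\Pi$ be projection onto $[-R,R]$. If $\eta=\infty$, read $1/\eta$ as $0$, and read $\Pi(w-\eta g)$ as $-R\,\mathrm{sign}(g)$ for $g\ne0$ and as $w$ for $g=0$.

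---

**Algorithm 1 (FedHeaps)**

*Vocabulary round.* Each client reports the indicator of the union of $S_z$ over its first $k$ examples. Let $H$ be the set of coordinates reported by at least half of the clients. Set $x_0=w_0=v_0=0$ and $A_0=1/k$.

For $t=1,\dots,I$, where $I=\lfloor(T-1)/2\rfloor$:

1. Set $a=a_t=\sqrt{A_{t-1}}$, $A_t=A_{t-1}+a$ and $\theta=a/A_t$. Set
$$\eta_j=\min\Big\{\frac k{24L},\frac R{\sqrt{v_{t-1,j}}}\Big\}\ \ (j\in H),\qquad \eta_j=\frac R{\sqrt{v_{t-1,j}}}\ \ (j\notin H).$$

2. *Anchor round.* Obtain the average $h$ of the $mK$ example gradients at $x_{t-1}$. Set $u_{0,j}=w_{t-1,j}$ for $j\in H$, and $u_{0,j}=\Pi(w_{t-1,j}-\eta_jah_j)$ for $j\notin H$.

3. *Local round.* Each new client, with examples $z_1,\dots,z_K$, sets $\Delta_0=0$. It keeps $u_{l,j}=u_{0,j}$ for $j\notin H$. For $l=1,\dots,K$ it computes
$$u_{l,j}=\Pi\Big(\frac{u_{0,j}+Ku_{l-1,j}-\eta_ja(h_j+\Delta_{l-1,j})}{K+1}\Big)\quad(j\in H),$$
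$$y_l=(1-\theta)x_{t-1}+\theta u_l,\qquad \Delta_l=\nabla f(y_l,z_l)-\nabla f(x_{t-1},z_l).$$
It then sets $u_{K+1,j}=\Pi(u_{K,j}-\eta_ja\Delta_{K,j}/K)$ for $j\in H$.

4. The server receives the averages $\bar u,\bar\Delta,\bar g$ of $u_l,\Delta_l,\nabla f(x_{t-1},z_l)$ over clients and $1\le l\le K$. It also receives the average $u^+$ of $u_{K+1}$.

5. Set $x_t=(1-\theta)x_{t-1}+\theta\bar u$, and
$$w_{t,j}=\tfrac12(\bar u_j+u_j^+),\qquad \delta_{t,j}=a(\bar g_j-h_j)\qquad(j\in H),$$
$$w_{t,j}=\Pi\big(w_{t-1,j}-\eta_ja(\bar g_j+\bar\Delta_j)\big),\qquad \delta_{t,j}=a(\bar g_j+\bar\Delta_j-h_j)\qquad(j\notin H).$$
Set $v_{t,j}=v_{t-1,j}+\delta_{t,j}^2$.

Output $x_I$.

---

Each round exchanges a constant number of vectors per client. Each example's gradient is evaluated at most twice.

**[0015] Theorem 1.** *Let Assumptions 1–3 hold and let $T\ge3+4\lceil\log_2\log_2(2k)\rceil$. For an absolute constant $C$, Algorithm 1 satisfies*

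$$\mathbb Ef(x_I)-f(x^*)\le C(LR^2+GR)\Big(\frac\Psi{T^2}+\Psi_{\rm var}\Big).$$

**[0016]** For an integer $P\ge1$, put

$$N=PT+1,\qquad b=\lceil128N^2\ln(16NmTQ)\rceil,\qquad J(P)=Nb.$$

An algorithm has *no local steps* if all queries of a round are chosen before any of them is answered.

**Theorem 2.** *Let $G=LR$, $p_1\ge\dots\ge p_d$ and $P=\lceil\log_2(4mT)\rceil$. There is an absolute constant $c_0>0$ with the following properties.*

*(a) Every algorithm in the model of [0012], even one that knows $p$ and $\gamma$, has error at least*

$$c_0LR^2\Big(\frac1{P^2T^2}\sum_{j>J(P)}\min\Big\{p_j,\frac1k\Big\}+\Psi_{\rm var}\Big)$$

*on some instance satisfying Assumptions 1–3.*

*(b) Every algorithm with no local steps has error at least $c_0LR^2T^{-2}\sum_{j>J(1)}p_j$ on some such instance with identically distributed clients.*

**[0017] Corollary 1.** *Suppose that $G=LR$, that $T$ is as in Theorem 1, and that $k\Psi\ge2J(P)$. Then the minimax error is $LR^2(\Psi/T^2+\Psi_{\rm var})$, up to a factor $O(\log^2(4mT))$ in the first term and a constant in the second.*

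Indeed, the omitted terms sum to at most $J(P)/k\le\Psi/2$. The condition says that the vocabulary of $k$ typical examples exceeds $T^3$ times logarithmic factors. Some such condition is needed, because in fixed dimension cutting-plane methods converge exponentially in $T$ as $m\to\infty$. The same cubic threshold appears in the parallel lower bound of Nemirovski (1994).

**[0018]** Call a method *scalar* if it evaluates each example's gradient once, and if every query and the output are linear combinations of earlier gradients with scalar coefficients fixed in advance. We let such methods leave $X$. FedAvg and FedAvgM, started at $0$ with one local epoch and any schedules, are scalar.

**Corollary 2 (Zipf's law).** *Let $L=G=R=1$ and $p_j=j^{-\alpha}$ with $1<\alpha<2$. Put $\beta=(\alpha-1)/\alpha$ and $n=mKT$, and suppose $d\ge4n^{1/\alpha}$. Constants may depend on $\alpha$, and lower bounds are worst-case.*

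*(a) For $T$ as in Theorem 1, Algorithm 1 has error $O\big(k^{-\beta}T^{-2}+(mkT)^{-\beta}\big)$.*

*(b) Every algorithm has error $\Omega((mkT)^{-\beta})$. If $k\ge J(P)^\alpha$, it also has error $\Omega(k^{-\beta}/(PT)^2)$.*

*(c) If $d\ge2J(1)$, every algorithm with no local steps has error $\Omega\big(T^{-2}(T^3\ln(2mTQ))^{1-\alpha}\big)$.*

*(d) Every scalar method has error $\Omega(n^{-(\alpha-1)/(2\alpha-1)})$, even with identically distributed clients.*

**[0019]** In (a), the statistical term dominates as soon as $T\ge m^{(\alpha-1)/(\alpha+1)}$. This threshold does not depend on how much data a client holds. By (b), it is necessary up to logarithms when $k\ge J(P)^\alpha$. As $\alpha$ approaches one, its exponent tends to zero.

For example, take $\gamma=0$, $\alpha=3/2$, $m=T^5$, $K=T^6$ and $Q$ polynomial in $T$.

| Method | Worst-case error |
|---|---|
| Algorithm 1 | $\Theta(T^{-4})$, which is optimal |
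| Any method with no local steps | $\tilde\Omega(T^{-7/2})$ |
| Any scalar method | $\Omega(T^{-3})$ |
| Any method with one client per round | $\Omega(T^{-7/3})$ |

### Proof of Theorem 1

**[0020]** The bound increases with each $p_j$, so we may take $p_j=\Pr(j\in S_z)$. Write $\operatorname{avg}$ for the average over the clients of a local round and over $1\le l\le K$.

We use the following standard inequality. If $\phi$ is convex with $M$-Lipschitz gradient, then

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2M\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).\tag{1}$$

**Lemma 1.** *Condition on everything before the local round of iteration $t$, and write $x=x_{t-1}$. Then*

$$A_t\,\mathbb Ef(x_t)-A_{t-1}f(x)-af(x^*)\le\sum_j\mathbb E\,r_{t,j},$$

*where*

$$r_{t,j}=\operatorname{avg}\Big[a\big(\partial_jf(x)+\Delta_{l,j}\big)(u_{l,j}-x^*_j)-\frac{a^2}{4L}\Delta_{l,j}^2+\frac{6L}k(u_{l,j}-u_{0,j})^2\Big].$$

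*Proof.* By convexity, $f(x_t)\le\operatorname{avg}f(y_l)$. Fix one client $c$ of the round and one step $l$. Write $y=y_l$, $u=u_l$ and $y_0=(1-\theta)x+\theta u_0$. Put

$$B=F_c(x)-F_c(y)-\langle\nabla F_c(y),x-y\rangle .$$

We have $A_ty=A_{t-1}x+au$ and $A_{t-1}=a^2$. Convexity of $F_c$ therefore gives

$$A_tF_c(y)\le A_{t-1}F_c(x)+aF_c(x^*)+a\langle\nabla F_c(y),u-x^*\rangle-a^2B.\tag{2}$$

Let $F'_c=\gamma\,\mathbb E_{z\sim\mathcal D'_c}f(\cdot,z)$. This function is convex and $L'$-smooth with $L'=2L/k$. Put $E_c=f-F_c=\mathbb E_{c'}F'_{c'}-F'_c$. Use smoothness of the first term and convexity of the second. Since $A_t\theta=a$ and $A_t\theta^2=a\theta\le1$,

$$A_tE_c(y)\le A_tE_c(y_0)+a\langle\nabla E_c(y_0),u-u_0\rangle+\tfrac12L'\|u-u_0\|^2.\tag{3}$$

Add (2) and (3) and take expectations. At any fixed point, $E_c$ and $\nabla E_c$ have mean zero. Given $c$ and $z_1,\dots,z_{l-1}$, the point $u$ is determined and $\Delta_l$ has mean $\nabla F_c(y)-\nabla F_c(x)$. Hence the two inner products have total expectation

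$$a\,\mathbb E\langle\nabla f(x)+\Delta_l,u-x^*\rangle+a\,\mathbb E\langle q_c,u-u_0\rangle,\qquad q_c=\nabla E_c(y_0)-\nabla E_c(x).$$

Up to sign, $q_c$ is the centered version of $\nabla F'_c(y_0)-\nabla F'_c(x)$. Split this difference at $y$. Since $F_c-F'_c$ is convex, the Bregman divergence of $F'_c$ between $x$ and $y$ is at most $B$. Smoothness and (1) then give

$$\mathbb E\|q_c\|^2\le2L'^2\theta^2\,\mathbb E\|u-u_0\|^2+4L'\,\mathbb EB .$$

Consequently

$$a\,\mathbb E\langle q_c,u-u_0\rangle\le\frac{a^2}{8L'}\mathbb E\|q_c\|^2+2L'\,\mathbb E\|u-u_0\|^2\le\frac{a^2}2\mathbb EB+\frac94L'\,\mathbb E\|u-u_0\|^2.$$

The total coefficient of $\mathbb E\|u-u_0\|^2$ is at most $3L'=6L/k$, and a term $-\frac12a^2\mathbb EB$ remains. Applying (1) to each example gives $\mathbb EB\ge\mathbb E\|\Delta_l\|^2/(2L)$. Average over clients and steps. ∎

**[0021]** Let $\nu_{t,j}=a_t(\bar g_j-h_j)$ and $V_j=(\sum_t\nu_{t,j}^2)^{1/2}$. Let $\pi_{t,j}$ be the fraction of the $mK$ examples in local round $t$ that have $j\in S_z$. Put $\pi_j^*=\max_t\pi_{t,j}$.

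**Lemma 2.** *Conditionally on $H$,*

$$\mathbb E\sum_tr_{t,j}\le10R\,\mathbb EV_j+\begin{cases}96LR^2/k,&j\in H,\\ 64LR^2\,\mathbb E\pi_j^*,&j\notin H.\end{cases}$$

*Proof.* Drop the index $j$, and write $\eta_t$ for the step size in iteration $t$. We first record two estimates. Since $1/\eta_t$ is nondecreasing,

$$\sum_t\frac{(w_{t-1}-x^*)^2-(w_t-x^*)^2}{\eta_t}\le\frac{4R^2}{\eta_I}.\tag{4}$$

Next, $\min\{\eta_t\delta_t^2,2R|\delta_t|\}\le2\sqrt2R\,\delta_t^2/\sqrt{v_t}$ whenever $\delta_t\neq0$. To see this, use the first entry when $\delta_t^2\le v_{t-1}$ and the second otherwise. Since $\sum_t\delta_t^2/\sqrt{v_t}\le2\sqrt{v_I}$,

$$\sum_t\min\{\eta_t\delta_t^2,2R|\delta_t|\}\le6R\sqrt{v_I}.\tag{5}$$

*Case $j\in H$.* Write $w=w_{t-1}=u_0$ and $\eta=\eta_t$. The point $u_l$ minimizes

$$a(h+\Delta_{l-1})u+\frac{(u-w)^2+K(u-u_{l-1})^2}{2\eta}$$

over $[-R,R]$. Its optimality condition gives

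$$a(h+\Delta_{l-1})(u_l-x^*)\le\frac{(w-x^*)^2-(u_l-w)^2-(u_l-x^*)^2}{2\eta}+\frac K{2\eta}D_l,$$

where $D_l=(u_{l-1}-x^*)^2-(u_l-x^*)^2-(u_l-u_{l-1})^2$. The last step similarly gives $a\Delta_K(u_{K+1}-x^*)\le KD_{K+1}/(2\eta)$. Also

$$a\Delta_l(u_l-u_{l+1})\le\frac K{2\eta}(u_{l+1}-u_l)^2+\frac{\eta a^2}{2K}\Delta_l^2 .$$

Sum these inequalities, divide by $K$, and average over clients. By convexity, $2(w_t-x^*)^2$ is at most the average of $(u_l-x^*)^2+(u_{K+1}-x^*)^2$. We obtain

$$\operatorname{avg}a(h+\Delta_l)(u_l-x^*)\le\frac{(w-x^*)^2-(w_t-x^*)^2}\eta-\operatorname{avg}\frac{(u_l-w)^2}{2\eta}+\frac{\eta a^2}{2K}\operatorname{avg}\Delta_l^2 .$$

The cap $\eta\le k/(24L)$ gives $\eta/(2K)\le1/(4L)$ and $6L/k\le1/(4\eta)$. Put $e=a(\partial_jf(x_{t-1})-h)$ and

$$\psi(e)=\max_{|v|\le2R}\Big(ev-\frac{v^2}{4\eta}\Big).$$

Then

$$r_t\le\frac{(w-x^*)^2-(w_t-x^*)^2}\eta+e(w-x^*)+\psi(e).$$

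The middle term has mean zero, because $w$ is fixed before the anchor round. The function $\psi$ is convex, and $e$ is the conditional mean of $\delta_t$ before the local round. Jensen's inequality gives

$$\mathbb E\psi(e)\le\mathbb E\psi(\delta_t)\le\mathbb E\min\{\eta\delta_t^2,2R|\delta_t|\}.$$

Now apply (4) and (5). Here $\sqrt{v_I}=V$ and $4R^2/\eta_I\le96LR^2/k+4RV$, which proves this case.

*Case $j\notin H$.* Here $u_l=u_0$, which is fixed before the local round. Thus $\partial_jf(x_{t-1})$ may be replaced by $\bar g$ in $\mathbb Er_t$. Write

$$a(\bar g+\bar\Delta)(u_0-x^*)=a(\bar g+\bar\Delta)(w_t-x^*)+ah(u_0-w_t)+\delta_t(u_0-w_t).$$

Apply the optimality conditions of the projections that define $w_t$ and $u_0$ to the first two terms. The expression is then at most

$$\frac{(w_{t-1}-x^*)^2-(w_t-x^*)^2}{2\eta_t}-\frac{(u_0-w_t)^2}{2\eta_t}+\delta_t(u_0-w_t).$$

The last two terms total at most $\min\{\eta_t\delta_t^2,2R|\delta_t|\}$. By (4) and (5),

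$$\mathbb E\sum_tr_t\le\mathbb E\Big[8R\sqrt{v_I}-\frac Y{4L}\Big],\qquad Y=\sum_ta_t^2\operatorname{avg}\Delta_l^2 .$$

Only examples containing $j$ contribute to $\bar\Delta$. Cauchy–Schwarz therefore gives $\bar\Delta^2\le\pi_t\operatorname{avg}\Delta_l^2$, so $\sqrt{v_I}\le V+\sqrt{\pi^*Y}$. Finally,

$$8R\sqrt{\pi^*Y}-\frac Y{4L}\le64LR^2\pi^*.\qquad∎$$

**[0022]** *The weights.* Since $A_t\ge\sqrt{A_{t-1}}$, we have $A_{t_0}\ge1/2$ at $t_0=\lceil\log_2\log_2(2k)\rceil$. The increment

$$\sqrt{A_t}-\sqrt{A_{t-1}}=\frac1{1+\sqrt{1+1/a_t}}$$

is always at most $1/2$, and is at least $1/3$ for $t>t_0$. The hypothesis on $T$ gives $I\ge2t_0$ and $I\ge T/4$. Hence $a_t\le I$ for $t\le I$, and $A_I\ge I^2/36$.

**[0023]** *The noise.* Suppose $|\phi(z)|\le\mathbf 1\{j\in S_z\}$, and consider one client's average of $\phi$ over its $K$ examples. Its conditional variance given $c$ has mean at most $p_j/K$.

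Its conditional mean depends on $c$ only through $\gamma\,\mathbb E_{\mathcal D'_c}\phi$. This quantity has absolute value at most $\gamma$ and mean absolute value at most $\min\{p_j,\gamma\}$. The total variance is therefore at most $s_j^2$.

Apply this with $\phi=\partial_jf(x_{t-1},z)/G$ and with $\phi=\mathbf 1\{j\in S_z\}$. It gives $\mathbb E\nu_{t,j}^2\le2I^2G^2s_j^2/m$ and $\operatorname{Var}\pi_{t,j}\le s_j^2/m$. We also have $\mathbb E|\nu_{t,j}|\le2IGp_j$ and $\mathbb E\pi_{t,j}=p_j$. With $\mu_j=\min\{p_j,s_j/\sqrt{mI}\}$, it follows that

$$\mathbb EV_j\le2GI^2\mu_j,\qquad \mathbb E\pi_j^*\le p_j+I\mu_j.\tag{6}$$

Both bounds hold conditionally on $H$.

**[0024]** *The vocabulary.* Markov's inequality gives $\Pr(j\in H)\le\min\{1,2kp_j\}$. Hence $\mathbb E|H|/k\le2\Psi$.

Suppose $p_j>4/k$. Then $p_j>2\gamma$, so every client has $\mathcal D_c(j\in S_z)\ge p_j-\gamma\ge p_j/2$. Markov's inequality, applied to the number of clients that miss $j$, gives $\Pr(j\notin H)\le2e^{-kp_j/2}$. Thus $p_j\Pr(j\notin H)\le4/k$. Including the coordinates with $p_j\le4/k$, we get

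$$\sum_jp_j\Pr(j\notin H)\le4\Psi .$$

**[0025]** Since $|\partial_jf|\le Gp_j$ on $X$, the initial error satisfies

$$A_0\big(f(0)-f(x^*)\big)\le\frac{GR}k\sum_jp_j\le GR\,\Psi .$$

Sum Lemma 1 over $t$, and use Lemma 2, (6) and [0024]:

$$A_I\big(\mathbb Ef(x_I)-f(x^*)\big)\le(GR+448LR^2)\Psi+(20GRI^2+64LR^2I)\sum_j\mu_j .$$

Divide by $A_I\ge I^2/36$, and use $I\ge T/4$ and $\sum_j\mu_j\le2\Psi_{\rm var}$. This proves Theorem 1. ∎

### Proof of Theorem 2

**[0026]** By rescaling, take $L=G=R=1$. It suffices to prove each term on its own instance and then choose the worst instance.

**[0027]** *The statistical term.* We adapt the argument of Duchi et al. (2013). Use linear losses $\langle z,x\rangle$, where $z\in\{0,\pm1\}^d$ has independent coordinates with

$$\Pr(z_j=\pm1)=\tfrac12\rho_j(1\pm\varepsilon_j\vartheta_j),\qquad \vartheta_j=\tfrac12\min\{1,(n'\rho_j)^{-1/2}\}.$$

The $\varepsilon_j$ are independent uniform signs. Give the algorithm $n'$ independent copies of $z$.

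Flipping $\varepsilon_j$ changes the law of these copies by Kullback–Leibler divergence at most $4n'\rho_j\vartheta_j^2\le1$. By Pinsker's inequality, the total variation distance is at most $1/\sqrt2$. Coordinate $j$ contributes $\rho_j\vartheta_j(1+\varepsilon_j\hat x_j)$ to the error. Its expectation is therefore at least

$$\rho_j\vartheta_j(1-1/\sqrt2)\ge\tfrac18\min\{\rho_j,\sqrt{\rho_j/n'}\}.$$

We use this twice.

- With identically distributed clients, take $\rho_j=p_j$ and $n'=mKT$. Coordinate $j$ contributes at least $\frac18\min\{p_j,\sqrt{p_j/(mKT)}\}$.
- If $\gamma>0$, let $\mathcal D_0$ give the zero loss, and let $\mathcal D'_c$ be a point mass at one draw of $z$. Take $\rho_j=\min\{1,p_j/\gamma\}$ and $n'=mT$. The objective is multiplied by $\gamma$. With $q_j=\min\{p_j,\gamma\}$, coordinate $j$ contributes at least $\frac18\min\{q_j,\sqrt{\gamma q_j/(mT)}\}$.

In the last minimum, $q_j$ can be replaced by $p_j$ in the first entry without changing the value. The two bounds therefore sum to at least $\Psi_{\rm var}/8$.

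**[0028]** *The chain.* Let $J=J(P)=Nb$ and $r=1/(4N)$. Divide the first $J\lfloor d/J\rfloor$ coordinates into consecutive blocks of size $J$. Split each block into $N$ groups of $b$ coordinates.

Within a block, give group $i$ an independent uniform sign vector $\sigma_i\in\{\pm1\}^b$. Define

$$\xi_0=1,\qquad \xi_i(x)=\frac{\langle\sigma_i,x_{(i)}\rangle}b,\qquad \phi_i(x)=\frac b8\big(\xi_{i-1}(x)-\xi_i(x)-r\big)_+^2\quad(1\le i\le N).$$

Call $\phi_i$ link $i$. Any sum of distinct links is convex. Its second derivative in a direction $w$ is at most $b\sum_{i\ge1}\xi_i(w)^2\le\|w\|^2$, so it is $1$-smooth. Each coordinate occurs in at most two links, and each link contributes at most $1/2$ to its partial derivative on $X$. Thus Assumption 1 holds for any sum of distinct links from any blocks.

**[0029]** *The examples.* For block number $\iota$, put

$$\rho=\rho_\iota=\min\big\{p_{\iota J},\max\{\gamma,1/K\}\big\}.$$

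An example's loss is the sum of a random set of links. Its set $S_z$ is the union of the groups that those links involve. The links are selected independently of the signs, as follows.

- If $\gamma\le1/K$, all clients have the same distribution. Each example includes each link independently with probability $\rho/2$.
- If $\gamma>1/K$, the distribution $\mathcal D_0$ gives the zero loss. Each client marks each link independently with probability $1/2$. An example from $\mathcal D'_c$ includes each marked link independently with probability $\rho/\gamma$.

In both cases an example includes a given link with overall probability $\rho/2$, so Assumptions 2 and 3 hold. Say that a client *holds* a link if one of its examples includes it (first case) or if it has marked it (second case). A client holds each link independently with probability at most $1/2$.

The objective is the sum over blocks of $\frac\rho2\sum_i\phi_i$. Every block is nonnegative and vanishes when $x_{(i)}=\sigma_i$ for all $i$. Hence the errors of the blocks add.

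**[0030]** *Progress is slow.* Fix one block. Condition on the other blocks' signs, on all link selections, and on the algorithm's randomness.

With probability at least $1-mT2^{-P}\ge3/4$ over the link selections, no client of any round $t$ holds all of the links $(t-1)P+1,\dots,tP$. Assume this event. For a client of round $t$, let $\lambda+1$ be the first of those links that it does not hold.

Consider a modified run in which this block's links of index greater than $\lambda$ are omitted from that client's answers. By induction on rounds and queries:

- the client's queries depend only on $\sigma_1,\dots,\sigma_\lambda$;
- all messages up to the end of round $t$ depend only on $\sigma_1,\dots,\sigma_{tP}$.

In particular, the output is independent of $\sigma_N$.

If $x\in X$ is independent of $\sigma_i$, Hoeffding's inequality gives

$$\Pr\big(|\xi_i(x)|\ge r/2\big)\le2e^{-b/(128N^2)}\le\frac1{8NmTQ}.$$

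There are at most $2mTQ$ points, counting the queries and the output. So, with probability at least $3/4$, every query of the modified run has $|\xi_i|<r/2$ for all $i>\lambda$, and the output has $|\xi_N|<r/2$.

On this event, every link of index at least $\lambda+2$ vanishes near the query. Link $\lambda+1$ is absent from the client's examples. The modified answers are thus the true answers, and the two runs coincide.

**[0031]** With probability at least $1/2$, the true output therefore satisfies

$$\sum_{i=1}^N(\xi_{i-1}-\xi_i-r)\ge1-\frac r2-Nr\ge\frac12 .$$

By Cauchy–Schwarz, the block's error is then at least

$$\frac\rho2\cdot\frac b8\cdot\frac1{4N}=\frac{\rho J}{64N^2}.$$

Since the $p_j$ are nonincreasing and $\max\{\gamma,1/K\}\ge1/k$,

$$\sum_\iota J\rho_\iota\ge\sum_{j>J}\min\{p_j,1/k\}.$$

Sum over blocks, use $N\le2PT$, and fix signs that attain the average. This proves (a).

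**[0032]** For (b), take $P=1$ and $\rho=p_{\iota J}$, and use the first distribution in [0029]. In the modified run, omit the links of index greater than $t$ during round $t$. Without local steps, the queries of that round depend only on $\sigma_1,\dots,\sigma_{t-1}$. The same union bound shows that the omitted links vanish at all of them. The calculation in [0031] gives the claim. ∎

### Proof of Corollary 2

**[0033]** Integral comparison gives $\Psi=O(k^{-\beta})$. Since $s_j^2\le3p_j/k$ and $\alpha<2$, it also gives $\Psi_{\rm var}=O((mkT)^{-\beta})$. This proves (a).

If $p_j\le1/k$, then $s_j^2\ge p_j/k$. Each $j$ with $p_j\le1/(mkT)$ therefore contributes $p_j$ to $\Psi_{\rm var}$. These terms sum to $\Omega((mkT)^{-\beta})$. If $k\ge J(P)^\alpha$, the indices $k^{1/\alpha}<j\le4k^{1/\alpha}$ contribute $\Omega(k^{-\beta})$ to the first sum in Theorem 2(a). This proves (b).

Part (c) follows from Theorem 2(b) by summing over $J(1)<j\le2J(1)$.

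**[0034]** For (d), let $M=\lceil n^{1/(2\alpha-1)}\rceil$, $\rho=(2M)^{-\alpha}$ and $\mathcal J=\{1\}\cup\{M+1,\dots,2M\}$. All clients use the losses

$$f(x,z)=\frac18\sum_{j\in\mathcal J}B_j(x_j-1)^2+\zeta x_1 .$$

Here the $B_j$ are independent Bernoulli$(\rho)$ variables, and $\zeta=\pm1/2$ is an independent fair sign. Assumptions 1–3 hold.

Number the examples $e=1,\dots,n$ so that each query uses only earlier gradients. In a fixed coordinate of $\mathcal J$, the $e$-th gradient is $B_ex_e/4+o_e$. The offset $o_e$ is $-B_e/4$, plus $\zeta_e$ in coordinate $1$.

Unrolling the recursion gives $\hat x=\sum_e\omega_eo_e$ in that coordinate, where $\omega_e$ depends only on the $B_{e'}$ with $e'>e$. The law of $(\omega_e)$ is the same in every coordinate of $\mathcal J$. All these coordinates therefore have the same mean

$$\mu=-\frac\rho4\sum_e\mathbb E\omega_e .$$

In coordinate $1$, the signs $\zeta_e$ add variance

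$$\frac14\sum_e\mathbb E\omega_e^2\ge\frac{4\mu^2}{\rho^2n}.$$

According to whether $\mu\le1/2$ or $\mu>1/2$, the error is at least

$$\frac\rho8\Big(M(1-\mu)^2+\frac{4\mu^2}{\rho^2n}\Big)\ge\min\Big\{\frac{\rho M}{32},\frac1{8\rho n}\Big\}=\Omega\big(n^{-(\alpha-1)/(2\alpha-1)}\big).\qquad∎$$

### Additional Remarks

**[0035]** The results concern convex losses and Algorithm 1. That algorithm differs from FedAdagrad in using acceleration, projection, an anchor gradient and per-coordinate client steps. We do not claim that FedAdagrad or FedAdam attains the same rate.

The first term of Theorem 2(a) is a lower bound for oracle access to the examples. It does not apply if clients can transmit a full description of their losses. Corollary 2(d) does not cover projected methods or data-dependent scalar learning rates. Removing the logarithmic gap, handling vocabularies below the threshold of Corollary 1, and adapting to an unknown $\gamma$ remain open.
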